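\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ut}{\underline{\tau}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}

\title{Vanishing Belief Heterogeneity Can Destroy Convergence\\ in Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-population model of smooth fictitious play (SFP) of Hu, Soh and Piliouras, the variance of beliefs decays like $t^{-2}$ in every network game. This suggests that heterogeneous populations converge whenever homogeneous ones always do. We show that they need not. For every $\sigma\in(0,1/2)$, we construct a network game in which SFP converges to a Quantal Response Equilibrium (QRE) from \emph{every} homogeneous initial belief, and fails to converge from \emph{every} initial distribution of the model whose variances are all at least $\sigma^2$. The result holds in both discrete and continuous time. In continuous time we also locate the threshold for this failure. It cannot occur if all eigenvalues of the homogeneous dynamics at all QRE have real part above $-2$, and it does occur if $-2$ is replaced by any smaller number. More generally, global convergence of the moment closure of order $k$ implies that of the true dynamics above the threshold $-(k+1)$, and not below it. Hence no fixed order of closure certifies convergence in all network games.
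\end{abstract}

\section{Introduction}

Smooth fictitious play (SFP) is a standard model of learning in games: agents average what they have seen their opponents do, and play a noisy best response to that average. Most of its theory assigns a single belief to each player role. When the role is filled by a population, this is a simplification, because its members start from different beliefs. The usual justification is that initial disagreement is forgotten as common evidence accumulates.

Hu, Soh and Piliouras \cite{HSP} make this quantitative for populations that interact on a network. They prove that the variance of beliefs decays quadratically in every game. For weighted zero-sum networks and for coordination on stars, they then argue in three steps. They prove that homogeneous systems converge to Quantal Response Equilibria (QRE), approximate the heterogeneous system by its second-order moment closure, and pass from the first system to the second because their difference vanishes. They also show numerically that heterogeneity can change which equilibrium is reached.

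The decay of the variance and the closure use nothing about the payoffs. One may therefore hope to improve these results to a general principle, under which any global convergence theorem for homogeneous beliefs extends to heterogeneous ones. This leads to our questions:

\emph{If SFP converges from every homogeneous initial belief, must heterogeneous populations converge too? If not, does it suffice to keep track of the variance, or of some fixed number of moments?}

\textbf{Model and Solutions.} We work in the model of \cite{HSP}: agents use logit responses, observe the mean play of neighboring populations, and give the same weight to their initial beliefs, which are independent across the populations observed. We analyze the exact dynamics and answer both questions negatively.

For each $\sigma\in(0,1/2)$, we construct a game with two strategies per population and finitely many QRE, all hyperbolic, in which every homogeneous system converges. In the same game, every system whose initial variances are all at least $\sigma^2$ moves among several QRE forever, whatever its initial mean (Corollary~\ref{cor:main}). The agents come to agree with one another, but what they agree on never settles. Some lower bound on the variance is necessary for such a statement (Proposition~\ref{prop:floor}).

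In continuous time, we identify the quantity that governs this failure. Let $\rho(\Gamma)$ be the fastest rate of contraction, in logarithmic time, of the homogeneous dynamics at a QRE of the game $\Gamma$. If $\rho(\Gamma)<k+1$, global convergence of the closure of order $k$ implies global convergence of the exact dynamics (Theorem~\ref{thm:upper}). Our main result is a matching lower bound: for every $k\ge1$ and $\varepsilon>0$, the implication fails in a game with $\rho(\Gamma)<k+1+\varepsilon$ (Theorem~\ref{thm:lower}). The homogeneous dynamics is the closure of order one, so its threshold is $2$, the exponent in the decay of the variance.

These examples do not contradict the convergence theorems of \cite{HSP}, whose games have Lyapunov functions. They show that homogenization cannot replace such structure. Our games are specially designed. We do not bound their number of populations, and we do not claim that their behavior survives arbitrary perturbations of the payoffs.

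\paragraph{Related Works.}
The closest works are \cite{HSP}, a subsequent paper by the same authors on consensus and convergence \cite{HSP2}, and that of Fudenberg and Takahashi \cite{FT}. The last gives conditions under which agents who observe only their own matches behave asymptotically like representative agents. Zusai \cite{Zusai} studies failures of aggregation under heterogeneous payoffs, which, unlike heterogeneous beliefs, do not vanish. Classical examples of non-convergence, beginning with Shapley's \cite{Shapley}, already cycle with homogeneous beliefs. We know of no earlier game in which a vanishing dispersion of initial beliefs is the sole cause of non-convergence.

For abstract differential equations, Thieme \cite{Thieme92,Thieme94} showed that a vanishing perturbation can make solutions follow a cyclic chain of equilibria although all unperturbed solutions converge. That idea is our starting point. In those examples the perturbation is chosen freely. Here it is dictated by the logit response and the initial distribution, and one game must work for a whole class of distributions. Theorem~\ref{thm:upper} adapts the shadowing theory of Hirsch \cite{Hirsch} and Bena\"im and Hirsch \cite{BH}; see Schreiber \cite{Schreiber} for its relation to Lyapunov exponents. Our contribution is that the resulting bound cannot be improved within this model, at any order.

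The use of invariant hyperplanes to make connections between saddles persistent is familiar from Guckenheimer and Holmes \cite{GH}. Approximate embeddings of dynamical systems are known for recurrent neural networks \cite{FN} and for replicator dynamics \cite{AFP}. Approximation alone does not suffice here, since we must control all initial conditions for all time.

\section{Preliminaries}

\paragraph{Population Network Games.}
A population network game $\Gamma$ has a finite graph $(V,E)$, a population with a finite strategy set $S_i$ at each vertex $i$, and payoff matrices $\mathbf A_{ij},\mathbf A_{ji}$ on each edge. No population is its own neighbor. Let $V_i$ be the set of neighbors of $i$, let $\Delta_i$ be the simplex over $S_i$, and let $\Delta=\prod_i\Delta_i$. Given $\beta>0$, the logit response to beliefs $\mu\in\Delta$ is
\[
f_{is_i}(\mu)=\frac{\exp\big(\beta\sum_{j\in V_i}(\mathbf A_{ij}\mu_j)_{s_i}\big)}{\sum_{s_i'\in S_i}\exp\big(\beta\sum_{j\in V_i}(\mathbf A_{ij}\mu_j)_{s_i'}\big)}.
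\]
We regard $f$ as a map on the affine hull of $\Delta$, where each of its derivatives is bounded. A QRE is a fixed point of $f$.

\paragraph{Smooth Fictitious Play.}
As in \cite{HSP}, an \emph{initial distribution} is a product probability measure $P=\bigotimes_iP_i$ on $\Delta$, where $P_i$ describes the beliefs held about population $i$. We allow any marginals, including the smooth densities of \cite{HSP}. The system is \emph{homogeneous} if $P$ is a point mass. It is \emph{$\sigma$-heterogeneous} if $\Var_P(\mu_{is_i})\ge\sigma^2$ for all $i$ and $s_i$. Given an initial weight $\lambda>0$, beliefs follow
\begin{equation}\label{eq:update}
\mu(t+1)-\mu(t)=\frac{\bar x(t)-\mu(t)}{\lambda+t+1},\qquad \bar x(t)=\E f(\mu(t)),\qquad \mu(0)\sim P.
\end{equation}
In continuous time the left side is replaced by $d\mu/dt$. This gives the characteristics of the partial differential equation in \cite[Proposition 1]{HSP}.

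\section{Belief Dynamics and Moment Closures}\label{sec:dyn}

Let $m=\E\mu$ be the mean belief and let $\xi=\mu(0)-m(0)$. We use one notation for both time models. In continuous time, put
\[
\tau=\ln\frac{\lambda+t+1}{\lambda+1},\qquad \ut=\tau,\qquad d(\tau)=e^{-\tau}.
\]
In discrete time, place step $t$ at $\tau_t=\sum_{j=1}^t(\lambda+j)^{-1}$ and interpolate linearly. For $\tau\in[\tau_t,\tau_{t+1})$, put $\ut=\tau_t$ and $d(\tau)=\lambda/(\lambda+t)$. In both cases $\tau-\ut\to0$, and $e^\tau d(\tau)$ lies between positive constants that depend only on $\lambda$. A dot denotes $d/d\tau$.

\begin{proposition}[\textbf{Exact Mean Belief Dynamics}]\label{prop:mean}
Beliefs satisfy $\mu(\ut)=m(\ut)+d(\tau)\xi$, and
\begin{equation}\label{eq:exact}
\dot m(\tau)=\E f\big(m(\ut)+d(\tau)\xi\big)-m(\ut).
\end{equation}
\end{proposition}

This is the pathwise form of the variance decay in \cite[Theorem 1]{HSP}. The \emph{closure of order $k$} replaces the expectation by its Taylor polynomial in $d$:
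\begin{equation}\label{eq:closure}
\dot m(\tau)=\sum_{n=0}^k\frac{d(\tau)^n}{n!}\,\E\, D^nf(m(\ut))[\xi,\dots,\xi]-m(\ut).
\end{equation}
It depends only on the first $k$ moments of $P$. For $k=1$ it is the homogeneous dynamics. For $k=2$ it is the closure used in \cite[Proposition 2]{HSP}.\footnote{We retain the covariances between coordinates of the same belief vector, which the formula displayed there omits.} If a solution of \eqref{eq:exact} or \eqref{eq:closure} converges, its limit is a QRE.

Call a QRE $\mu^*$ \emph{hyperbolic} if no eigenvalue of $Df(\mu^*)-\mathrm{Id}$ has real part zero. Define the \emph{contraction rate}
\[
\rho(\Gamma)=\max\{-\operatorname{Re}\alpha:\ \alpha\text{ is an eigenvalue of }Df(\mu^*)-\mathrm{Id}\text{ at some QRE }\mu^*\}.
\]

\begin{theorem}[\textbf{Validity of Closures Below the Threshold}]\label{thm:upper}
Consider continuous time and $k\ge1$. Suppose that every homogeneous system converges and that $\rho(\Gamma)<k+1$. Then for every solution $m$ of \eqref{eq:exact} there is a solution $\tilde m$ of \eqref{eq:closure}, with the same $\xi$ and defined for large times, such that
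\[
|m-\tilde m|=O(t^{-(k+1)}).
\]
If, moreover, the closure of order $k$ converges from every initial distribution, then so does the exact dynamics.
\end{theorem}

Informally, the neglected moments decay faster than the system forgets its state, so a change of initial mean can imitate their whole effect. The next section shows what can happen once the system forgets slightly faster.

\section{Non-Convergence of Smooth Fictitious Play in Population Network Games}\label{sec:main}

We say that a system \emph{cycles} if its exact mean belief has at least four distinct QRE among its limit points, as well as a limit point that is not a QRE. By Proposition~\ref{prop:mean}, every individual belief then has the same limit points. The mean play $\bar x$ does not converge either, since $m$ is its running average.

\begin{theorem}[\textbf{Failure of Closures Above the Threshold}]\label{thm:lower}
Fix $\beta,\lambda>0$, an integer $k\ge1$, $\varepsilon\in(0,1]$ and $\sigma\in(0,1/2)$. There is a population network game $\Gamma$, with two strategies per population, for which the following hold in both discrete and continuous time.
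\begin{enumerate}
\item[(a)] $\Gamma$ has exactly $17$ QRE, all hyperbolic, and $\rho(\Gamma)<k+1+\varepsilon$.
\item[(b)] Each closure of order $1,\dots,k$ converges to a QRE from every initial distribution.
\item[(c)] If $k$ is odd, every $\sigma$-heterogeneous system cycles. If $k$ is even, the system cycles for a nonempty, weakly open set of initial distributions.
\end{enumerate}
\end{theorem}

Section~\ref{sec:con} describes the game, and Appendices B and C contain the proof. Smooth densities that vanish near the boundary are weakly dense, so both cases of (c) include distributions that satisfy Assumption 1 of \cite{HSP}.

\subsection{Homogeneous Versus Heterogeneous Beliefs}

Taking $k=1$ in the two theorems answers our first question.

\begin{corollary}[\textbf{Sharp Threshold for Inheriting Convergence}]\label{cor:main}
In continuous time, if every homogeneous system converges and $\rho(\Gamma)<2$, then every heterogeneous system converges. For all $\varepsilon>0$ and $\sigma\in(0,1/2)$, there is a game with $\rho(\Gamma)<2+\varepsilon$ in which, in both time models, every homogeneous system converges and every $\sigma$-heterogeneous system cycles.
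\end{corollary}

One cannot replace ``$\sigma$-heterogeneous'' by ``with positive variances''.

\begin{proposition}[\textbf{Necessity of a Variance Floor}]\label{prop:floor}
Consider continuous time, any game, any QRE $\mu^*$ and any centered initial belief $\xi$. There are arbitrarily small $d_0>0$ and corresponding means $m_0$ such that the law of $m_0+d_0\xi$ is an initial distribution from which the system converges to $\mu^*$.
\end{proposition}

\subsection{Higher Moments}

Taking $k=2$ shows that the threshold for the second-order closure is $3$. Taking $k$ odd and large answers our second question.

\begin{corollary}[\textbf{No Fixed Order of Closure Suffices}]
For every $k\ge1$ and $\sigma\in(0,1/2)$, there is a game in which the closures of orders $1,\dots,k$ converge from every initial distribution, while every $\sigma$-heterogeneous system cycles.
\end{corollary}

The parity distinction in Theorem~\ref{thm:lower}(c) is unavoidable. If $k$ is even and $\xi$ is symmetric, the closures of orders $k$ and $k+1$ coincide. Parts (a) and (b), together with the proof of Theorem~\ref{thm:upper} at order $k+1$, then force convergence in continuous time.

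\section{Construction: A Dial with Four Gates}\label{sec:con}

The game simulates a dial $z\in\R^2$ and two keys $v_1,v_2\in\R$. The dial turns counterclockwise through four gates, which open when $v_1$, $v_2$, $-v_1$ and $-v_2$, respectively, are large enough. While the dial waits at a gate, the relevant key slowly grows and the other key shrinks at a rate just above $k+1$.

Under a closure of order at most $k$, a key eventually cannot swing between large values of opposite signs, so the dial stops. In the exact dynamics, the moment of order $k+1$ pushes the keys with a force of order $e^{-(k+1)\tau}$. The shrinking key falls below this force and takes its sign, which is the sign needed at the next gate. Finally, a control variable $q$ reacts to initial disagreement by moving the dial to the first gate. This makes the initial mean irrelevant.

\subsection{The Model Dynamics}

\textbf{Description.} Set
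\[
\kappa=k+1,\qquad s=\kappa+\frac\varepsilon2,\qquad s'=\kappa+\frac\varepsilon4,\qquad \Lambda=\frac{2s'}{s'-\kappa},\qquad u=\frac{4^{-\kappa}}{8\Lambda}.
\]
Write $y=(v_1,v_2,z_1,z_2)$ and $\mathcal D=[-2,2]^4$. Norms are Euclidean in the $z$-plane and maximum norms elsewhere. Let $\theta$ be the polar angle of $z$, and let $J$ be the rotation by $\pi/2$. For $j\in\mathbb Z/4\mathbb Z$, put
\[
\theta_j=j\pi/2,\qquad e_j=(\cos\theta_j,\sin\theta_j),\qquad v^j=v\cdot e_j.
\]
\emph{Sector $j$} is the set $|\theta-\theta_j|\le0.3$. Fix the following smooth functions.
\begin{itemize}
\item $\psi:\R\to[0,1]$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.
\item $\phi$ maps the circle to $[0,2]$, is supported in $(-0.3,0.3)$, and equals $1$ exactly at $0$ and $0.2$, with $0<\phi'(0)\le1$ and $\phi'(0.2)<0$.
\item $\chi_1$ maps the circle to $[0,1]$, and equals $1$ on the even sectors and $0$ on the odd ones. Put $\chi_2=1-\chi_1$.
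\end{itemize}
The smooth model field $F^0(y,q)$ is given by
\begin{align*}
\dot v_i&=H_i^0v_i,\\
\dot z&=(1-\psi(q))\big[(1-|z|^2)z+\psi(|z|)\,\Omega\,Jz\big]+\psi(q)(e_0-z),
\end{align*}
where
\begin{gather*}
H_i^0=a_iu(1-v_i^{2\kappa})-(1-a_i)s,\qquad a_i=(1-\psi(q))\,\psi(|z|)\,\chi_i(\theta),\\
\Omega=1-\sum_j\phi(\theta-\theta_j)(1-\psi(v^j)).
\end{gather*}
We have $|\Omega|\le1$, and $-s\le H_i^0\le u$ on $\mathcal D$. Moreover,
\begin{equation}\label{eq:inward}
\sgn(y_i)F_i^0(y,q)\le-u\qquad\text{whenever }|y_i|\ge3/2.
\end{equation}
For the $z$-coordinates this follows from $\frac32(|z|^2-1)-|z|\ge\frac38$ for $|z|\ge\frac32$.

The direction of the push will be $g(z)=z+Jz$. Since $g(z)\cdot e_j=\sqrt2\,|z|\cos(\theta-\theta_j+\pi/4)$,
\begin{equation}\label{eq:push}
g(z)\cdot e_j\ge\tfrac12\quad\text{on}\quad W_j:=\{|z|\ge0.8,\ \theta_j-\tfrac\pi2-0.2\le\theta\le\theta_j+0.2\}.
\end{equation}

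\textbf{Results.} The first lemma stops the dial, and the second moves it. Paths are Lipschitz, and relations involving their derivatives hold almost everywhere.

\begin{lemma}\label{lem:stop}
There is $\eta_0>0$ with the following property. Suppose $\|F-F^0(\cdot,0)\|_{C^1(\mathcal D)}\le\eta_0$. Then $F$ has exactly $17$ zeros in $\mathcal D$, and all their eigenvalues have nonzero real parts greater than $-\kappa-\varepsilon$. A path in $\mathcal D$ with $\dot y=F(y)+o(1)$ converges to one of these zeros if $v_1\le1/4$ at all large times, or if $v_1\ge-1/4$ at all large times.
\end{lemma}

\begin{lemma}\label{lem:move}
There are $T_*,\eta_1>0$ and closed discs $B_j\subset\{|z|\ge0.9,\ |\theta-\theta_j|\le0.1\}$, centered at $e_j$, such that every path in $\mathcal D$ with $|\dot y-F^0(y,q(\tau))|\le\eta_1$ satisfies the following.
\begin{enumerate}
\item[(a)] While $v^j\le1/4$ and $q\le1/4$, the dial cannot leave $B_j$. For $j=0$ the condition on $q$ is not needed.
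\item[(b)] If $q\ge1/2$ on $[A,A+T_*]$, then $z(A+T_*)\in B_0$.
\item[(c)] Suppose $q\le1/4$ on $[A,A+T_*]$, $z(A)\in B_j$, $v^j(A)=1/4$ and $|v^{j+1}(A)|\le\eta_1$. Then $z\in W_{j+1}$ on this interval, and $z(A+T_*)\in B_{j+1}$.
\end{enumerate}
\end{lemma}

\subsection{The Network Game}

Fix $\eta=\frac12\min\{\eta_0,\eta_1,u/4,\varepsilon/4\}$, $Q=\sigma^{-2}$ and $I=[-1,Q+1]$. A \emph{net} is a finite sum $\sum_nc_n\tanh L_n$ with each $L_n$ affine. We approximate the model by nets, while imposing some identities exactly.

\begin{lemma}\label{lem:net}
There are $\gamma>0$ and nets $G_1,\dots,G_4$ on $\R^5$ such that $F(y,q)=G(y,q)-y$ satisfies the following.
\begin{enumerate}
\item[(a)] $\|F-F^0\|_{C^1(\mathcal D\times I)}\le\eta$.
\item[(b)] For $i=1,2$ and $n\in\{0,\dots,k\}\setminus\{1\}$, we have $\partial_{v_i}^nG_i=0$ on the whole hyperplane $v_i=0$. On its intersection with $\mathcal D\times I$, we have $|\partial_{v_i}^\kappa G_i/\kappa!-\gamma g_i(z)|\le\gamma/8$.
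\item[(c)] $\sgn(y_i)F_i\le-u/2$ if $|y_i|\ge5/2$, and also if $|y_i|\ge3/2$ and $(y,q)\in[-3,3]^4\times I$.
\end{enumerate}
\end{lemma}

\textbf{Game Description.} Every population has strategies $\pm1$. We identify a belief or mixed strategy with its expectation in $[-1,1]$. On the complete graph, the payoffs
\[
\mathbf A_{ij}(a,a')=\frac a\beta\Big(K_{ij}a'+\frac{b_i}{|V|-1}\Big),\qquad a,a'\in\{\pm1\},
\]
give $f_i(m)=\tanh(b_i+\sum_{j\ne i}K_{ij}m_j)$. It therefore suffices to specify, for each population, an affine input that does not involve its own coordinate.

Let $N=2\kappa+4$, and solve the Vandermonde system
\begin{equation}\label{eq:vand}
\sum_{\nu=1}^{N+1}\alpha_\nu\nu^j=\mathbf 1_{\{j=0\}},\qquad j=-1,0,\dots,N-1.
\end{equation}
Write $G_i=\sum_{n\in U_i}c_n\tanh L_n(y,q)$ with disjoint index sets $U_i$, and let $\ell_n=\partial L_n/\partial y_i$ for $n\in U_i$. By splitting each term into equal parts, we may assume that $|c_n\ell_n|\sum_\nu|\alpha_\nu|\le1/2$.

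There is one population for each pair $(n,\nu)$, and there are four more, named $0,\oplus,\ominus,\odot$. Define a linear map $\mathcal Lm=Y=(y,q,p,w)$ by
\begin{align*}
y_i&=\sum_{n\in U_i}\sum_\nu c_n\alpha_\nu m_{n\nu},&
w_n&=-c_n\ell_n\sum_\nu\frac{\alpha_\nu}{\nu}m_{n\nu},\\
q&=\frac{Q}{2\tanh1}(2m_\odot-m_\oplus-m_\ominus),& p&=m_0.
\end{align*}
For a small $\delta>0$, to be chosen last, the responses are
\[
f_{n\nu}=\tanh(L_n(y,q)+\nu w_n),\quad f_0=0,\quad f_\oplus=\tanh(1+p/\delta),\quad f_\ominus=\tanh(1-p/\delta),\quad f_\odot=\tanh1.
\]
The coefficient of $m_{n\nu}$ in its own input is $\ell_nc_n\alpha_\nu-c_n\ell_n\alpha_\nu=0$. Hence this is a population network game. Note that $\mathcal L$ does not depend on $\delta$.

\textbf{Results.} Let $\zeta=\mathcal L\xi$. For $i=1,2$, let $\zeta_i$ be its $v_i$-coordinate, and put $M_i=\E\zeta_i^\kappa$. The next lemma isolates the difference between the closures and the exact dynamics.

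\begin{lemma}\label{lem:form}
In either time model, let $m$ follow the exact dynamics or a closure of order at most $k$. Then $(q,p,w)\to0$ and $\dot y=F(y,q)+o(1)$. There is $\tau_0$ such that, for $\tau\ge\tau_0$, we have $(y,q)\in\mathcal D\times I$, $|\dot y-F^0(y,q)|\le2\eta$, and
\[
\dot v_i=H_i(\tau)v_i+R_i(\tau),\qquad |H_i-H_i^0(y,q)|\le2\eta\qquad(i=1,2).
\]
For a closure, $R_i=O(e^{-(\kappa+2)\tau})$. For the exact dynamics,
\[
\big|d(\tau)^{-\kappa}R_i-\gamma M_ig_i(z)\big|\le\gamma|M_i|/8+o(1),
\]
and in this case $\tau_0$ and both $o(1)$ terms are uniform in $\delta$ and $P$.
\end{lemma}

\section{Conclusions}

Homogenization of beliefs does not imply that heterogeneous populations inherit the convergence of homogeneous ones. In continuous time, global convergence of the closure of order $k$ is inherited when the contraction rate is below $k+1$, and this constant cannot be increased. We leave open the boundary case $\rho(\Gamma)=k+1$, and whether the same failure can occur with two populations or with a unique QRE.

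\section*{Appendix A: Proofs omitted in Section \ref{sec:dyn}}

\subsection*{Proof of Proposition \ref{prop:mean}}
Subtract from \eqref{eq:update} its expectation. In discrete time, step $t$ multiplies $\mu-m$ by $(\lambda+t)/(\lambda+t+1)$, and the product telescopes. In continuous time, $\frac{d}{d\tau}(\mu-m)=-(\mu-m)$. Substituting into the expectation of \eqref{eq:update} gives \eqref{eq:exact}. Q.E.D.

\subsection*{Proof of Theorem \ref{thm:upper}}
Let $X(\mu)=f(\mu)-\mu$, with flow $\Theta$. Put $\kappa=k+1$ and fix $\rho'>0$ with $\rho(\Gamma)<\rho'<\kappa$.

For $\mu\in\Delta$, the matrix $DX(\Theta_T\mu)$ converges to the Jacobian at a QRE. Gronwall's inequality, in a norm adapted to that Jacobian, gives
\[
\limsup_{T\to\infty}T^{-1}\ln\|D\Theta_T(\mu)^{-1}\|\le\rho(\Gamma).
\]
Hence $\|D\Theta_T(\mu)^{-1}\|<\frac12e^{\rho'T}$ for some $T\ge1$. This condition is open in $\mu$. By compactness, $T$ can always be chosen from one finite set.

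Let $\Psi(\tau,\tau')$ be the transition matrix, from time $\tau'$ to time $\tau$, of $\dot h=DX(m(\tau))h$. Since $\dot m=X(m)+o(1)$, the distance between $m(\tau+T)$ and $\Theta_Tm(\tau)$ tends to zero as $\tau\to\infty$, uniformly for bounded $T\ge0$. Thus for every large $\tau$, some $T$ in our finite set satisfies $\|\Psi(\tau,\tau+T)\|\le e^{\rho'T}$. Concatenating such intervals gives
\[
\|\Psi(\tau,\tau')\|\le Ce^{\rho'(\tau'-\tau)}\qquad\text{for all large }\tau\text{ and all }\tau'\ge\tau.
\]

Let $X_k(\tau,\cdot)$ be the right side of \eqref{eq:closure}. The path $m+h$ solves \eqref{eq:closure} exactly when $\dot h=DX(m)h+\mathcal N(\tau,h)$, where
\[
\mathcal N(\tau,h)=X_k(\tau,m+h)-\dot m-DX(m)h.
\]
Taylor's theorem gives $|\mathcal N(\tau,0)|\le Ce^{-\kappa\tau}$ and $\|D_h\mathcal N\|\le C(|h|+e^{-\tau})$. Consider
\[
(\mathcal Th)(\tau)=-\int_\tau^\infty\Psi(\tau,\tau')\,\mathcal N(\tau',h(\tau'))\,d\tau'
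\]
on continuous functions with the norm $\sup_{\tau\ge A}e^{\kappa\tau}|h(\tau)|$. Since $\rho'<\kappa$, the norm of $\mathcal T0$ is at most a constant $C'$ independent of large $A$. On the ball of radius $2C'$, the Lipschitz constant of $\mathcal T$ is $O(e^{-A})$. For large $A$, the map $\mathcal T$ is therefore a contraction of this ball. Its fixed point gives $\tilde m=m+h$ with $|h|=O(e^{-\kappa\tau})=O(t^{-\kappa})$.

Logit probabilities are bounded below on $\Delta$, so $m$ eventually stays a fixed distance from the boundary. For large $A'$, the law of $\tilde m(A')+e^{-A'}\xi$ is thus an initial distribution, and $\tilde m(A'+\cdot)$ is its closure of order $k$. If this closure converges, so does $m$. Q.E.D.

\section*{Appendix B: Proofs omitted in Section \ref{sec:con}}

\subsection*{Proof of Lemma \ref{lem:stop}}
At a zero of $F^0(\cdot,0)$, either $z=0$ or $|z|=1$. If $z=0$, then $v=0$, and the eigenvalues are $1,1,-s,-s$.

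If $|z|=1$, then $\Omega=0$, so $z$ lies in some sector $j$. There $v^{j+1}=0$ and $v^j\in\{0,\pm1\}$. The value $v^j=1$ gives $\Omega=1$ and is excluded. This leaves
\[
v^j\in\{0,-1\},\qquad\theta-\theta_j\in\{0,0.2\},
\]
which gives $16$ zeros. Near each, the equations decouple in the coordinates $(v^{j+1},v^j,|z|,\theta)$. The respective eigenvalues are $-s$; $u$ or $-2\kappa u$; $-2$; and $-\phi'(0)$ or $-\phi'(0.2)$. All are nonzero and at least $-s$. The claims about the zeros of $F$ follow from the inverse function theorem and compactness.

We use an elementary fact. Suppose a scalar path stays in a compact interval and satisfies $\dot a=h(a)+O(\eta_0)$, where $h$ is a fixed smooth function with simple zeros. For small $\eta_0$, the path eventually stays within $O(\eta_0)$ of one zero. Indeed, outside such neighborhoods, $\dot a$ has the sign of $h$ and is bounded away from zero. Each complementary interval is thus left in finite time and cannot be entered again.

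Our path eventually satisfies $|\dot y-F^0(y,0)|\le2\eta_0$. Apply the fact to $a=|z|^2$, with $h(a)=2a(1-a)$. If eventually $|z|^2=O(\eta_0)$, then $a_1=a_2=0$, and so eventually $v=O(\eta_0)$.

Otherwise $|z|=1+O(\eta_0)$ eventually, and $\dot\theta=\Omega+O(\eta_0)$. Lift $\theta$ to $\R$. By hypothesis, $v^j\le1/4$ at all large times for $j=0$ or for $j=2$. For this $j$, we have $\dot\theta<0$ near each point of $\theta_j+0.1+2\pi\mathbb Z$, so $\theta$ is bounded above. Between sectors, $\dot\theta\ge1/2$. Hence $\theta$ eventually stays in one sector, say $l$.

In that sector $a_1$ and $a_2$ are constant. The fact shows that $v^{l+1}$ eventually stays near $0$, and $v^l$ near one of $0,\pm1$. It cannot stay near $1$, since then $\Omega=1$ and the dial would leave. Thus $\dot\theta=1-\phi(\theta-\theta_l)+O(\eta_0)$, and the fact applies once more.

In every case, $y$ eventually stays within $O(\sqrt{\eta_0})$ of a zero of $F^0(\cdot,0)$. Let $\mathcal A$ be the Jacobian there, and let $y^*$ be the nearby zero of $F$. Then
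\[
\dot y=\mathcal A(y-y^*)+r,\qquad |r|\le O(\sqrt{\eta_0})\,|y-y^*|+o(1).
\]
Since $\mathcal A$ is hyperbolic and $y$ is bounded, we may integrate the stable part forward and the unstable part backward. This gives $\limsup|y-y^*|\le C_{\mathcal A}\limsup|r|$. For small $\eta_0$, it forces $y\to y^*$. Q.E.D.

\subsection*{Proof of Lemma \ref{lem:move}}
Near $e_j$, when $v^j\le1/4$ and $q\le1/4$, the model equation is
\[
\dot z=(1-|z|^2)z+(1-\phi(\theta-\theta_j))Jz.
\]
Its Jacobian at $e_j$ is $\operatorname{diag}(-2,-\phi'(0))$ in the orthonormal basis $(e_j,Je_j)$. So it points strictly inward on the boundary of a small disc $B_j$. The field $e_0-z$ points strictly inward on $\partial B_0$, and hence so does every convex combination of the two. This proves (a) for small $\eta_1$.

In (b), we have $|z(A+T_*)-e_0|\le4e^{-T_*}+2\eta_1$, which suffices for large $T_*$ and small $\eta_1$.

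For (c), first consider a solution of $\dot y=F^0(y,0)$ starting with $z\in B_j$, $v^j=1/4$ and $v^{j+1}=0$. Then $v^{j+1}\equiv0$, $v^j>0$, and $|z|\to1$ monotonically. The angle stays in $[\theta_j-0.1,\theta_j+\pi/2]$, since $\Omega>0$ at the left endpoint and $\Omega=0$ at the right one. If the dial stayed in sector $j$ forever, then $v^j\to1$ and eventually $\Omega=1$, a contradiction. After leaving, it satisfies $\dot\theta=1-\phi(\theta-\theta_{j+1})$, so $z\to e_{j+1}$.

These initial points form a compact set, and the interior of $B_{j+1}$ is forward invariant for these solutions. Hence, for some large $T_*$, all of them lie in a compact subset of that interior at time $T_*$. They also keep a positive distance from the complement of $W_{j+1}$. Gronwall's inequality now gives (c) for small $\eta_1$. Q.E.D.

\subsection*{Proof of Lemma \ref{lem:net}}
We use the following density theorem \cite{HSW}, \cite[Theorem 4.1]{Pinkus}: a smooth function on $\R^n$ and its derivatives up to any fixed order can be approximated simultaneously by a net, uniformly on any compact set.

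Let $\mathcal D'=[-3,3]^4\times I$ and
\[
G^1=F^0+y+\gamma\big(v_1^\kappa g_1(z),\,v_2^\kappa g_2(z),\,0,\,0\big).
\]
Choose $\gamma>0$ so that the last term has $C^1(\mathcal D')$-norm at most $\eta/2$.

For $i=1,2$, the function $G_i^1$ is a polynomial in $v_i$ whose exponents lie in $\{1,\kappa,2\kappa+1\}$. Choose $2\kappa+2$ distinct numbers $t_l\in(0,1]$, and weights $\omega_l$ such that
\[
\sum_l\omega_lt_l^n=\mathbf 1_{\{n\in\{1,\kappa,2\kappa+1\}\}},\qquad0\le n\le2\kappa+1.
\]
The operator $(\mathcal R_ih)(v_i,\cdot)=\sum_l\omega_lh(t_lv_i,\cdot)$ maps nets to nets, is bounded on $C^\kappa(\mathcal D')$, and fixes $G_i^1$. Every net in its image satisfies the identities in (b). Applying $\mathcal R_i$ to approximations of $G_i^1$, we obtain nets $\tilde G$ that satisfy these identities and are arbitrarily $C^\kappa(\mathcal D')$-close to $G^1$. By \eqref{eq:inward}, we can fix $\tilde G$ so that all the required inequalities on $\mathcal D'$ hold strictly.

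It remains to control large $y$. Let $C=2\sup_{\R^5}|\tilde G|$ and
\[
\Pi_L(a)=-C\big[\tanh(L(a-5/2))+\tanh(L(a+5/2))\big].
\]
Then $\sgn(a)\Pi_L(a)\le0$ everywhere. For large $L$, it is at most $-C/2$ when $|a|\ge5/2$. Also $\Pi_L\to0$ in $C^\kappa[-2,2]$ as $L\to\infty$.

The $\kappa$-jets at $0$ of one-variable nets form a dense subspace of $\R^{\kappa+1}$, hence all of it. Fix nets $T_0,\dots,T_\kappa$ with $T_n^{(j)}(0)=\mathbf 1_{\{j=n\}}$ for $j\le\kappa$, and put
\[
\Pi_L^*=\Pi_L-\sum_{n=0}^\kappa\Pi_L^{(n)}(0)\,T_n.
\]
This net has zero $\kappa$-jet at $0$, and $\Pi_L^*-\Pi_L\to0$ in $C^\kappa(\R)$. For large $L$, the nets $G_i=\tilde G_i+\Pi_L^*(y_i)$ satisfy (a), (b) and (c). Q.E.D.

\subsection*{Proof of Lemma \ref{lem:form}}
\emph{Reduction.} The responses have the form $f(m)=\Phi(\mathcal Lm)$. The $y_i$-, $w_n$-, $q$- and $p$-components of $\mathcal L\Phi$ are $\hat G_i$, $\hat W_n$, $b(p/\delta)$ and $0$, where
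\begin{gather*}
\hat G_i=\sum_{n\in U_i}\sum_\nu c_n\alpha_\nu\tanh(L_n+\nu w_n),\qquad
\hat W_n=-c_n\ell_n\sum_\nu\frac{\alpha_\nu}\nu\tanh(L_n+\nu w_n),\\
b(a)=Q\,\frac{\cosh2a-1}{\cosh2a+\cosh2}.
\end{gather*}
By \eqref{eq:vand} and Taylor's theorem, we have everywhere
\begin{equation}\label{eq:gadget}
|\hat W_n|\le\tfrac12|w_n|,\qquad\|D^j(\hat G-G)\|\le C|w|^{N-j}\quad(0\le j\le k).
\end{equation}

For a function $h$, let $\langle h\rangle(Y)$ denote $\E h(Y+d(\tau)\zeta)$ in the exact case, and the corresponding Taylor polynomial in $d$ in the case of a closure. Then
\[
\dot Y(\tau)=\langle\mathcal L\Phi\rangle(Y(\ut))-Y(\ut).
\]
For any net $h$, we have $\langle h\rangle=h+O(d)$ in $C^1$. Both $Y$ and $\dot Y$ are bounded. In the exact case these bounds, and all constants below, are independent of $\delta$ and $P$. This is because $m\in\Delta$, and $\mathcal L,\hat G,\hat W$ do not involve $\delta$.

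\emph{The auxiliary variables.} We have $|\langle\hat W_n\rangle|\le\frac12|w_n|+Cd$, and so $|w|\le Ce^{-\tau/2}$. This scalar comparison, like those for $q$ below, also holds in discrete time, where each step is a convex combination of the current value and the input. Since $N=2\kappa+4$, inequality \eqref{eq:gadget} gives
\begin{equation}\label{eq:reduced}
\dot y(\tau)=\langle G\rangle(y(\ut),q(\ut))-y(\ut)+O(e^{-(\kappa+2)\tau})=F(y,q)+o(1).
\end{equation}
Next, $p\to0$, and $b(0)=0$ gives $q\to0$. In the exact case the input of $q$ lies in $[0,Q]$, so $q\in I$ after a uniformly bounded time. Once the $o(1)$ term in \eqref{eq:reduced} is below $u/4$, Lemma~\ref{lem:net}(c) brings $y$ permanently into $[-3,3]^4$, and then into $\mathcal D$, in bounded time. Lemma~\ref{lem:net}(a) then gives $|\dot y-F^0|\le2\eta$ for large $\tau$.

\emph{The keys.} Write
\[
\langle G_i\rangle-v_i=v_i\int_0^1\big(\partial_{v_i}\langle G_i\rangle-1\big)(av_i,\cdot)\,da+\langle G_i\rangle\big|_{v_i=0}.
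\]
By Lemma~\ref{lem:net}(a), the integral differs from $H_i^0$ by at most $\eta+O(d)$.

Let $y'$ denote the other four arguments of $G_i$, and let $\zeta'$ be the corresponding coordinates of $\zeta$. The variables $\zeta_i$ and $\zeta'$ involve disjoint sets of populations, so they are independent. By Lemma~\ref{lem:net}(b),
\[
G_i(d\zeta_i,y'+d\zeta')=d\zeta_i\,\partial_{v_i}G_i(0,y'+d\zeta')+\frac{d^\kappa\zeta_i^\kappa}{\kappa!}\,\partial_{v_i}^\kappa G_i(0,y')+O(d^{\kappa+1}).
\]
The first term has expectation zero. Therefore
\[
\E G_i(d\zeta_i,y'+d\zeta')=d^\kappa M_i\,\partial_{v_i}^\kappa G_i(0,y')/\kappa!+O(d^{\kappa+1}).
\]
The Taylor polynomials of degree at most $k$ of this function of $d$ vanish. So $\langle G_i\rangle|_{v_i=0}=0$ for a closure. Together with \eqref{eq:reduced} and Lemma~\ref{lem:net}(b), this proves both estimates for $R_i$ in continuous time.

In discrete time we have obtained $\dot v_i=\tilde Hv_i(\ut)+\tilde R$, with the same estimates at time $\ut$. Substituting $v_i(\ut)=v_i(\tau)-(\tau-\ut)\dot v_i$ gives
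\[
\dot v_i=\frac{\tilde Hv_i(\tau)+\tilde R}{1+(\tau-\ut)\tilde H}.
\]
The denominator tends to $1$, and $Y(\tau)-Y(\ut)\to0$, uniformly in the exact case. The estimates therefore persist. Q.E.D.

\section*{Appendix C: Proofs omitted in Section \ref{sec:main}}

Lemma~\ref{lem:form} and the choice of $\eta$ give, for $\tau\ge\tau_0$,
\begin{equation}\label{eq:rates}
\begin{gathered}
-(\kappa+1)\le H_i\le2u,\qquad H_i\le-s'\ \text{ if }a_i=0,\\
H_i\ge u/2\ \text{ if }a_i=1\text{ and }|v_i|\le1/4.
\end{gathered}
\end{equation}
Parts (a) and (b) of Theorem~\ref{thm:lower} hold for every $\delta>0$.

\subsection*{Proof of Theorem \ref{thm:lower}(a)}
The maps $\mathcal L$ and $\Phi$ are inverse bijections between the fixed points of $f=\Phi\circ\mathcal L$ and those of $\mathcal L\Phi$. At a fixed point of $\mathcal L\Phi$, we have $p=q=0$, and $w=0$ by \eqref{eq:gadget}. The remaining condition is $F(y,0)=0$. By Lemma~\ref{lem:net}(c) its solutions lie in $\mathcal D$, so by Lemma~\ref{lem:stop} there are $17$.

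The matrices $Df=D\Phi\,\mathcal L$ and $\mathcal L\,D\Phi$ have the same nonzero eigenvalues. At a fixed point, the $p$- and $q$-rows of $\mathcal L\,D\Phi$ vanish. By \eqref{eq:gadget}, each $w_n$-row has only a diagonal entry, of modulus at most $1/2$, and the $y$-block is $D_yG$. Hence every eigenvalue of $Df-\mathrm{Id}$ is an eigenvalue of $D_yF$ or lies in $[-3/2,-1/2]$. Lemma~\ref{lem:stop} completes the proof. Q.E.D.

\subsection*{Proof of Theorem \ref{thm:lower}(b)}
Consider a closure of order at most $k$. Suppose that $v_1(A)=1/4$ and $v_1(B)=0$, where $\tau_0\le A<B$. Variation of constants and \eqref{eq:rates} give
\[
\frac14=\Big|\int_A^Be^{-\int_A^\tau H_1}R_1(\tau)\,d\tau\Big|\le C\int_A^\infty e^{(\kappa+1)(\tau-A)-(\kappa+2)\tau}\,d\tau=Ce^{-(\kappa+2)A}.
\]
This is impossible for large $A$. So either $v_1\le1/4$ at all large times, or $v_1\ge-1/4$ at all large times. Since $\dot y=F(y,0)+o(1)$, Lemma~\ref{lem:stop} shows that $y$ converges.

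Thus $Y$ tends to a fixed point $Y^*$ of $\mathcal L\Phi$. Then $\dot m=\Phi(Y^*)-m+o(1)$, and $m$ tends to the QRE $\Phi(Y^*)$. Q.E.D.

\subsection*{Proof of Theorem \ref{thm:lower}(c)}
\emph{Step 1: the initial distributions.} Let $p_0\in[-1,1]$ be the random initial belief about population $0$. For $c_0>0$, let $\mathcal P$ be the set of initial distributions with
\[
\E p_0^2\ge4\sigma^2,\qquad M_1\ge c_0,\qquad M_2\ge c_0.
\]
The $v_i$-row $(\mathcal L_{il})_{l\in V}$ of $\mathcal L$ is nonzero, because $G_i\not\equiv0$.

If $k$ is odd, then $\kappa$ is even. For a $\sigma$-heterogeneous distribution, independence and Jensen's inequality give
\[
M_i\ge\Big(4\sigma^2\sum_l\mathcal L_{il}^2\Big)^{\kappa/2}.
\]
So $\mathcal P$ contains all such distributions when $c_0$ is small.

If $k$ is even, choose for each $i=1,2$ a population $l$ with $\mathcal L_{il}\ne0$. Give the beliefs about it a two-point law whose $\kappa$-th central moment has the sign of $\mathcal L_{il}$. Let $p_0$ be uniform on $\{\pm1\}$, and let all other marginals be point masses. Then $M_1,M_2>0$, so for small $c_0$ the set $\mathcal P$ contains a weak neighborhood of this distribution.

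In both cases $c_0$ is independent of $\delta$. We show that, for small $\delta$, every $P\in\mathcal P$ cycles. All constants below, and the meaning of ``large'', are independent of $\delta$ and of $P\in\mathcal P$.

\emph{Step 2: two estimates for a key.} Put $R^j=(R_1,R_2)\cdot e_j$. Let $H^j=H_1$ for even $j$ and $H^j=H_2$ for odd $j$, so that $\dot v^j=H^jv^j+R^j$. After increasing $\tau_0$, Lemma~\ref{lem:form} and \eqref{eq:push} give constants $c,C>0$ with
\[
ce^{-\kappa\tau}\le R^j\le Ce^{-\kappa\tau}\qquad\text{whenever }\tau\ge\tau_0\text{ and }z\in W_j.
\]
Suppose that $z\in W_j$ on $[A,B]$, where $A\ge\tau_0$. We have
\begin{equation}\label{eq:voc}
v^j(B)=v^j(A)\,e^{\int_A^BH^j}+\int_A^Be^{\int_\tau^BH^j}R^j(\tau)\,d\tau.
\end{equation}
First, a positive key stays positive and grows slowly. If $v^j(A)>0$, then
\begin{equation}\label{eq:grow}
0<v^j(B)\le e^{2u(B-A)}\big(v^j(A)+Ce^{-\kappa A}\big).
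\end{equation}
Second, a long contraction resets the key, whatever its initial sign:
\begin{equation}\label{eq:flip}
H^j\le-s'\text{ on }[A,B],\quad B\ge\Lambda A,\quad B\text{ large}\quad\Longrightarrow\quad0<v^j(B)\le e^{-B}.
\end{equation}
To see this, note that the integral in \eqref{eq:voc} is at most $Ce^{-\kappa B}/(s'-\kappa)$. Restricting it to $[B-1,B]$ shows that it is at least $ce^{-(\kappa+1)}e^{-\kappa B}$. The first term has modulus at most
\[
2e^{-s'(1-1/\Lambda)B}=2e^{-(s'+\kappa)B/2}=o(e^{-\kappa B}).
\]
Since $\kappa\ge2$, this proves \eqref{eq:flip}.

\emph{Step 3: from one gate to the next.} Say that the system is \emph{ready at gate $j$ at time $A$} if
\[
z(A)\in B_j,\qquad0<v^j(A)\le e^{-A/2},\qquad q\le1/4\text{ on }[A,\infty).
\]
We claim that, if $A$ is large, the system is then ready at gate $j+1$ at some time later than $\Lambda A$.

Until $v^j$ reaches $1/4$, the dial stays in $B_j\subset W_j\cap W_{j+1}$, by Lemma~\ref{lem:move}(a). During this time $H^j\ge u/2$ and $R^j>0$. So $v^j$ first reaches $1/4$ at a finite time $B$. By \eqref{eq:grow},
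\[
\tfrac14\le2e^{2u(B-A)-A/2}.
\]
For large $A$, this gives $B-A\ge A/(8u)\ge\Lambda A$.

On $[A,B]$ we have $H^{j+1}\le-s'$, so \eqref{eq:flip} gives $0<v^{j+1}(B)\le e^{-B}\le\eta_1$. By Lemma~\ref{lem:move}(c), the dial stays in $W_{j+1}$ on $[B,B+T_*]$ and ends in $B_{j+1}$. Finally, \eqref{eq:grow} gives
\[
0<v^{j+1}(B+T_*)\le e^{2uT_*}\big(e^{-B}+Ce^{-\kappa B}\big)\le e^{-(B+T_*)/2}.
\]
So the system is ready at gate $j+1$ at time $B+T_*$.

\emph{Step 4: reaching the first gate.} Since $f_0=0$, an agent's belief about population $0$ at time $\ut$ is $d(\tau)p_0$. Hence
\[
\dot q=\E\,b\big(d(\tau)p_0/\delta\big)-q(\ut).
\]
The function $b$ is nonnegative and continuous, vanishes at $0$, and tends to $Q=\sigma^{-2}$ at $\pm\infty$. From $\E p_0^2\ge4\sigma^2$ and $|p_0|\le1$, we get $\Pr(|p_0|\ge\sigma)\ge3\sigma^2$. So the expectation is at least $1$ when $d(\tau)/\delta$ exceeds a large constant. It is at most $1/8$ when $d(\tau)/\delta$ is below a small constant.

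Put $T=\ln(1/\delta)$, and recall that $d(\tau)$ is comparable to $e^{-\tau}$. There are therefore constants $A_0\ge\tau_0$ and $C_1$ such that
\[
q\ge1/2\ \text{ on }[A_0,T-C_1],\qquad q\le1/4\ \text{ on }[T+C_1,\infty).
\]
On $[A_0+T_*,T-C_1]$, Lemma~\ref{lem:move}(b) gives $z\in B_0$, and $a_1=0$ gives $H_1\le-s'$. For small $\delta$, estimate \eqref{eq:flip} with $j=0$ yields
\[
0<v_1(T-C_1)\le e^{-(T-C_1)}.
\]

The remaining interval $[T-C_1,T+C_1]$ has fixed length. While $v_1\le1/4$, the dial stays in $B_0$ whatever the value of $q$, by Lemma~\ref{lem:move}(a). While it stays there, \eqref{eq:grow} gives $0<v_1\le C_2e^{-T}$ for a constant $C_2$. For small $\delta$, both statements therefore hold throughout the interval, and the system is ready at gate $0$ at time $T+C_1$. Fix $\delta$ so small that this holds, and that $T+C_1$ is large enough for Step 3, in both time models.

\emph{Step 5: the limit points.} By induction, the dial stays in each of the four disjoint discs $B_j$ during arbitrarily late and arbitrarily long intervals. Fix $j$, and shift these intervals to start at time zero. Since $\dot m=f(m)-m+o(1)$, the Arzel\`a--Ascoli theorem gives a limit path that solves the continuous-time homogeneous dynamics. This path consists of limit points of $m$ and has $z\in B_j$ forever. By part (b) it converges to a QRE, which is also a limit point of $m$.

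Thus $m$ has four distinct QRE as limit points. Its limit set is connected and there are finitely many QRE, so it also has a limit point that is not a QRE. In discrete time the steps tend to zero, so the sequence and its interpolation have the same limit points. Q.E.D.

\emph{\textbf{Remarks:} The threshold enters through \eqref{eq:flip}, which needs $s'>k+1$. The margin can be arbitrarily small, because a smaller $u$ makes the dial wait longer at each gate.}

\subsection*{Proof of Proposition \ref{prop:floor}}
Consider the smooth autonomous system
\[
\dot m=\E f(m+d\xi)-m,\qquad\dot d=-d.
\]
Since $\E\xi=0$, its Jacobian at $(\mu^*,0)$ is block diagonal, and the $d$-axis is an eigendirection with eigenvalue $-1$. The stable manifold theorem, which does not require hyperbolicity, gives a manifold of solutions that converge to $(\mu^*,0)$. It is tangent to the sum of the generalized eigenspaces whose eigenvalues have negative real part. It therefore contains points $(m_0,d_0)$ with $d_0>0$ arbitrarily close to $(\mu^*,0)$. Since $\mu^*$ lies in the interior of $\Delta$, the law of $m_0+d_0\xi$ is then an initial distribution. Q.E.D.

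\begin{thebibliography}{99}
\bibitem{AFP} G.~P. Andrade, R.~Frongillo, and G.~Piliouras. Learning in matrix games can be arbitrarily complex. In \emph{Conference on Learning Theory}, 2021. arXiv:2103.03405.
\bibitem{BH} M.~Bena\"im and M.~W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. \emph{Journal of Dynamics and Differential Equations}, 8:141--176, 1996.
\bibitem{FT} D.~Fudenberg and S.~Takahashi. Heterogeneous beliefs and local information in stochastic fictitious play. \emph{Games and Economic Behavior}, 71:100--120, 2011.
\bibitem{FN} K.~Funahashi and Y.~Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. \emph{Neural Networks}, 6:801--806, 1993.
\bibitem{GH} J.~Guckenheimer and P.~Holmes. Structurally stable heteroclinic cycles. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 103:189--192, 1988.
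\bibitem{Hirsch} M.~W. Hirsch. Asymptotic phase, shadowing and reaction-diffusion systems. In \emph{Differential Equations, Dynamical Systems, and Control Science}. Marcel Dekker, 1994.
\bibitem{HSW} K.~Hornik, M.~Stinchcombe, and H.~White. Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. \emph{Neural Networks}, 3:551--560, 1990.
\bibitem{HSP} S.~Hu, H.~Soh, and G.~Piliouras. Heterogeneous beliefs and multi-population learning in network games. arXiv:2301.04929, 2023.
\bibitem{HSP2} S.~Hu, H.~Soh, and G.~Piliouras. The best of both worlds in network population games: Reaching consensus and convergence to equilibrium. In \emph{Advances in Neural Information Processing Systems}, 2023.
\bibitem{Pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.
\bibitem{Schreiber} S.~J. Schreiber. Expansion rates and Lyapunov exponents. \emph{Discrete and Continuous Dynamical Systems}, 3:433--438, 1997.
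\bibitem{Shapley} L.~S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}. Princeton University Press, 1964.
\bibitem{Thieme92} H.~R. Thieme. Convergence results and a Poincar\'e--Bendixson trichotomy for asymptotically autonomous differential equations. \emph{Journal of Mathematical Biology}, 30:755--763, 1992.
\bibitem{Thieme94} H.~R. Thieme. Asymptotically autonomous differential equations in the plane. \emph{Rocky Mountain Journal of Mathematics}, 24:351--380, 1994.
\bibitem{Zusai} D.~Zusai. Distributional stability and deterministic equilibrium selection under heterogeneous evolutionary dynamics. arXiv:1805.04895, 2018.
\end{thebibliography}

\end{document}
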